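\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proc}{Procedure}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Reg}{\mathsf{Regret}}

\title{Online Learning with Patient Content Creators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that learns its contract from content creators gives them a reason to mislead it. We study the joint learning of contracts and recommendations when $K$ creators take part in every round and need not discount the future. The creators have finitely many actions and do not observe one another. Each is either myopic or optimizes against some belief about the others. The platform has $S$ recommendation slots per user and competes with the best of $N$ contracts.

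Suppose first that the platform may \emph{bench} a creator, that is, tell her in advance that her content will be neither recommended nor paid for. Then the minimax long-run regret per round is $\Theta(\sqrt{S\log N})$ for $2\le N\le 2^S$. This holds if $S=K$, or if contracts are feature-based and best responses are unique. Our algorithm makes myopic play a dominant strategy, and even personalized contracts cannot improve its rate. Without benching, for $S=K$, independent outcomes and $3\le N\le K$, the rate is $\widetilde\Theta(\sqrt{KN})$, which is exponentially worse in $N$. In this setting, for the worst family of intrinsic dimension $d\le K$, the rates per creator are $\widetilde\Theta(\sqrt{d/K})$ with benching and $\widetilde\Theta(K^{-1/(2d+2)})$ without it. The separation depends on the weakness of the behavioral assumption. If creators are known to be undiscounted and to play a Bayes--Nash equilibrium, and the benchmark contracts do not pay for empty content, a collective threat can replace benching.
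\end{abstract}

\section{Introduction}

A content platform has two instruments. Its contract sets the pay of creators, and its recommendation policy decides whose work is seen. \citet{creator} proposed to learn the two together. They obtained regret $\widetilde{\mathcal O}(T^{2/3})$ for return-based contracts and, under smoothness, $\widetilde{\mathcal O}(T^{(d+1)/(d+2)})$ for feature-based families of intrinsic dimension $d$.

These bounds treat a creator's output as a fixed function of the current contract. However, the same creators return in every round. One who works hard under a cheap contract teaches the platform that cheap contracts suffice, so she may prefer to hold back. This is the ratchet effect \citep{weitzman}. With a single undiscounted agent it forces linear regret \citep{amin}, and the guarantees we know of for non-myopic agents in this type of problem require discounting or limited participation. \citet{creator} close by calling for a game-theoretic treatment of their model.

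We give such a treatment on the creator side. A creator economy has many creators, so one may hope that the loss per creator vanishes as the population grows, however patient its members are. We determine how fast it vanishes. The answer turns on a difference between the two instruments: the contract is common to everyone, while access to users can be withheld from an individual. We call it \emph{benching} when the platform tells a creator in advance that her content will be neither recommended nor paid for. Under a return-based contract, benching is only an announced recommendation decision. Under a feature-based contract it also withdraws her eligibility for payment.

\subsection{Main Results}

The benchmark is the best fixed contract and recommendation policy against creators who best respond in each round. Rewards and payments are measured per user, so the benchmark is at most $S$ per round.

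\begin{theorem}[Informal]
Suppose that creators have finitely many actions, do not observe one another, and are each either myopic or optimal against some belief about the others. As $T\to\infty$, the minimax regret per round over families of $N$ contracts is
\begin{itemize}
\item $\Theta(\sqrt{S\log N})$ with benching, for $2\le N\le 2^S$, if $S=K$ or if the contracts are feature-based with unique best responses;
\item $\widetilde\Theta(\sqrt{KN})$ without benching, for $3\le N\le K$, if $S=K$ and outcomes are independent across creators.
\end{itemize}
For $S=K$ and independent outcomes, over families of intrinsic dimension at most $d\in[1,K]$, the minimax regret per round and per creator is $\widetilde\Theta(\sqrt{d/K})$ with benching and $\widetilde\Theta(K^{-1/(2d+2)})$ without it.
\end{theorem}

No smoothness is assumed, and content may be random. Three consequences stand out.
\begin{itemize}
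\item Benching removes a curse of dimensionality. A long-run loss of $\epsilon$ per creator is attainable with $\widetilde{\mathcal O}(d/\epsilon^2)$ creators. Without benching the worst case needs $(\Omega(1/\epsilon))^{2d+2}$ creators, even if the platform may post arbitrary contracts.
\item Very little unequal treatment is needed. Our algorithm offers a single contract and benches each creator with probability at most $5\sqrt{\log N/S}$. Its worst-case long-run regret is within an absolute constant of what fully personalized contracts can achieve.
\item Stronger assumptions on behavior can substitute for benching. If all creators are known to be undiscounted and play a Bayes--Nash equilibrium, and the benchmark contracts do not pay for empty content, public contracts alone attain the faster rate (Theorem~\ref{thm:threat}).
\end{itemize}

\subsection{Related Work}

\paragraph{Online contract design.}
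The bandit view of contract design is due to \citet{ho}. \citet{sample} bounded the regret for linear and general contracts, and \citet{ai} recently showed that the minimax exponent with $m$ outcomes is $m/(m+1)$. The agents in these papers are myopic. \citet{collina} allow non-myopic agents, but their principal learns which agent to hire. Mixing a contract with a small share of the return is a known way to tolerate approximate best responses \citep{dutting,sample}, and Lemma~\ref{lem:share} is a version of that argument.

\paragraph{Learning from non-myopic agents.}
\citet{amin} and \citet{haghtalab} rely on discounting. \citet{huang}, \citet{abernethy} and \citet{huh} use differential privacy to limit an agent's influence on later rounds. Their bounds deteriorate with the agent's horizon and do not cover undiscounted agents who are present throughout. \citet{pai} connect privacy to nearly myopic play in large repeated games. Our upper bound without benching follows this approach, using the tree counter of \citet{dwork} and \citet{chan} inside an optimistic bandit algorithm, as in \citet{mishra}. Our matching lower bound applies to all algorithms, private or not.

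\paragraph{Prior-free mechanism design.}
Random sampling gives a loss that is logarithmic in the number of offers, but it makes different offers to the two halves of the market \citep{balcan}. The exponential mechanism makes one offer and is approximately truthful \citep{mcsherry}. \citet{nissim} make it exactly truthful by restricting agents' reactions, at a loss that is polynomial in the number of alternatives and depends on a preference gap. \citet{fotakis} do so by verifying a few reports. The closest idea to our benching rule is the cross-checking of \citet{ha}, which builds on \citet{consensus} and serves an agent only if leave-out estimates agree. We replace agreement by rejection sampling between two exponential mechanisms. The lower bound in Theorem~\ref{thm:lower} combines the random-instance method of \citet{goldberg} with the observation that repetition does not help to screen a persistent type \citep{baron}.

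\section{Problem Formulation}

\subsection{Notation}
Write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$, and let $e_i$ be the $i$-th coordinate vector. Logarithms are natural unless marked. The letter $C$ denotes a positive absolute constant that may change between occurrences. A tilde on $\mathcal O$ or $\Theta$ hides logarithmic factors. In our regret bounds these are powers of $\log K$ only.

\subsection{Single-round interaction}
There are $K$ creators and $M$ users.
\begin{itemize}
\item \emph{Creators.} Creator $k$ has a finite action set $A_k$ and a cost $l_k:A_k\to[0,1]$. After the actions are chosen, a shock $\omega$ is drawn from a finitely supported distribution. Action $a$ yields the outcome $y_k(a,\omega)=(c,R_1,\dots,R_M)$, where $c\in\mathcal C$ is the content and $R_j\in[0,1]$ is the reward from showing it to user $j$. The empty content $\varnothing$ always has zero rewards, and every creator has a free action $\bot$ that produces it. The \emph{type} $(A_k,l_k,y_k)$ is unknown to the platform. Outcomes are \emph{independent} if $\omega$ has $K$ independent components and $y_k$ depends only on the $k$-th. We assume this only where stated.
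\item \emph{Recommendations.} A policy is a matrix $\pi\in\{0,1\}^{M\times K}$ with $\sum_k\pi(j,k)=S$ for each user $j$, where $1\le S\le K$. Let $\Pi$ be the set of policies. The \emph{return} on creator $k$'s item is $r_k=\frac1M\sum_j\pi(j,k)R_j$.
\item \emph{Contracts.} A contract $f:\mathcal C\times[0,1]\to[0,1]$ pays $f(c,r_k)$. It is \emph{return-based} if $f(c,r)=\alpha r$, and \emph{feature-based} if it depends only on $c$.
\end{itemize}

The platform competes with a known family $\G$ of contracts.
\begin{assumption}\label{asm}
Either $S=K$, or every contract in $\G$ is feature-based.
\end{assumption}
Under this assumption, a creator's payoff $v_k(g,a)=\E[g(c,r_k)]-l_k(a)$ does not depend on the choice of $\pi\in\Pi$. Let $\phi_k(g)=\max_a v_k(g,a)$, and call the maximizers best responses. The platform's profit from creator $k$ is $u_k(g,\pi,a)=\E[r_k-g(c,r_k)]$. We omit $\pi$ when $S=K$. Let $\overline u_k(g,\pi)$ and $\underline u_k(g,\pi)$ be the largest and smallest values of this profit over best responses, and let $\overline u$ and $\underline u$ be their sums over $k$. Define
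\[
\OPT=\sup_{g\in\G,\,\pi\in\Pi}\overline u(g,\pi),\qquad
\Delta=\sup_{g\in\G,\,\pi\in\Pi}\big(\overline u(g,\pi)-\underline u(g,\pi)\big).
\]
The quantity $\Delta$ measures the effect of ties. It is zero when best responses are unique, which corresponds to the assumption of \citet{creator} that content is a function of the contract. The benchmark policy does not react to realized content. This is no restriction when $S=K$ or when content is deterministic.

Following \citet{creator}, we say that $\G$ has \emph{intrinsic dimension at most $d$} if, for each $\delta<0.1$, it has a $\delta$-cover in the sup norm by at most $\delta^{-d}$ contracts. The return-based family has intrinsic dimension at most one.

\subsection{Multi-round interaction}
The platform commits to an algorithm, which the creators know. Types are fixed, and shocks are i.i.d.\ across rounds.

\begin{proc}\label{proc}
In each round $t\in[T]$:
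\begin{enumerate}
\item The platform posts one contract $f_t$, not necessarily from $\G$. If benching is allowed, it tells each creator whether she is active or benched.
\item The creators choose their actions simultaneously.
\item The platform sees the contents and picks a policy $\pi_t$. The slots of benched creators are left empty. It sees the rewards of the items shown and pays each active creator $f_t(c_{k,t},r_{k,t})$. Benched creators receive nothing.
\item Each creator sees her own content and return.
\end{enumerate}
The platform may also send private messages, which have no direct effect on payoffs.
\end{proc}

At each history the platform randomizes among finitely many decisions. The creators therefore face a finite game, and optimal strategies exist. No bound below depends on the size of this game.

\begin{definition}
A strategy is \emph{myopic} if it plays a best response whenever the creator is active and a free action whenever she is benched. A \emph{conjecture} of creator $k$ is a distribution over the types and strategies of the others that is consistent with the model, including independence where it is assumed. A strategy is \emph{rational} if it is myopic, or if there are weights $w_1\ge\dots\ge w_T>0$ and a conjecture under which it maximizes
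\[
\E\Big[\sum_{t=1}^T w_t\,(\text{payment in round }t-\text{cost in round }t)\Big].
\]
The creator is \emph{undiscounted} if all her weights equal one.
\end{definition}

Weights and conjectures may differ between creators and are unknown to the platform. Strategies in a Nash or Bayes--Nash equilibrium are rational, but conjectures need not be correct. The regret is
\[
\Reg(T)=T\cdot\OPT-\E\Big[\sum_{t=1}^T\ \sum_{k\text{ active}}\big(r_{k,t}-f_t(c_{k,t},r_{k,t})\big)\Big].
\]
Each round contributes at most $2K$.

\section{Joint Design with Benching}\label{sec:bench}

\subsection{Finite contract families}

The platform must select its contract using everyone's data, while no creator's prospects may depend on her own data. Algorithm~\ref{alg:bench} reconciles the two requirements. When a creator's data make a contract more likely to be selected, they make her less likely to be active under it, by exactly the same factor.

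\begin{algo}[Selection with benching]\label{alg:bench}
The input is $\G=\{g_1,\dots,g_N\}$ with $N\ge2$. Set
\[
\beta=\sqrt{\log N/S},\qquad L=\lceil K/S\rceil,\qquad n=\big\lceil (T/(NL))^{2/3}\log^{1/3}(2N)\big\rceil .
\]
Carry out the following steps until round $T$ is reached.
\begin{enumerate}
\item \emph{Explore.} Post each $g_i$ for $n$ cycles of $L$ rounds, with everyone active. Use a fixed schedule that gives each creator one designated round per cycle, in which her item is shown to all users. Let $\hat R_{ijk}$ and $\hat g_{ik}$ be the average reward from user $j$ and the average payment over creator $k$'s $n$ designated rounds under $g_i$. Put
\[
\hat u_k(i,\pi)=\frac1M\sum_j\pi(j,k)\hat R_{ijk}-\hat g_{ik},
\]
\[
\hat U(i)=\max_{\pi\in\Pi}\sum_{k}\hat u_k(i,\pi),\qquad
\hat U_{-k}(i)=\max_{\pi\in\Pi}\sum_{k'\ne k}\hat u_{k'}(i,\pi).
\]
\item \emph{Select.} Let $p(i)\propto e^{\beta\hat U(i)}$ and $p_{-k}(i)\propto e^{\beta\hat U_{-k}(i)}$ be distributions on $[N]$. Draw $I\sim p$. With probability $1-1/T$ let $\hat\pi$ attain $\hat U(I)$, and otherwise draw $\hat\pi$ uniformly from $\Pi$.
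\item \emph{Bench.} Independently for each $k$, keep creator $k$ active with probability
\[
e^{-3\beta}\,p_{-k}(I)/p(I),
\]
and otherwise bench her for all remaining rounds.
\item \emph{Exploit.} Use $g_I$ and $\hat\pi$ in all remaining rounds.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:bench}
Let Assumption~\ref{asm} hold and let $|\G|=N\ge2$. Under Algorithm~\ref{alg:bench}, every myopic strategy is optimal for all weights and all conjectures. Every rational strategy is myopic almost surely, whatever the other creators do. Each creator is benched with probability at most $5\beta$. If all creators are rational, then
\[
\Reg(T)\le 6T\sqrt{S\log N}+2T\Delta+CK\Big(\frac{KN\log N}{S}\Big)^{1/3}T^{2/3}.
\]
\end{theorem}

Appendix~\ref{app:bench} contains the proof.

\begin{remark}
When $\Delta=0$, the leading term depends on the number of slots but not on the number of creators or users. Rewards may be arbitrarily correlated within a round. The platform needs no information on costs or discounting, because each creator's chance of working under each contract in each round is unaffected by her strategy.
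\end{remark}

\subsection{General contract families}

With full recommendation, a small random share of the return deals with both ties and discretization. The next result is proved in Appendix~\ref{app:general}.

\begin{corollary}\label{cor}
Let $S=K\ge2$, allow benching, and let the creators be rational. With no assumption on ties, there are algorithms with
\begin{align*}
\Reg(T)&\le CT\sqrt{K\log N}+C'T^{2/3}&&\text{if }|\G|=N\ge2,\\
\Reg(T)&\le CT\sqrt{Kd\log K}+C'T^{2/3}&&\text{if $\G$ has intrinsic dimension at most $d$, where $d\ge1$.}
\end{align*}
Here $C'$ depends only on $(K,N)$ or on $(K,d)$, respectively.
\end{corollary}

The leading terms cannot be improved, apart from the factor $\sqrt{\log K}$.

\begin{theorem}\label{thm:lower}
Let $1\le d\le S\le K$ be integers. There are a family of $2^d$ feature-based contracts, of intrinsic dimension at most $d$, and a product prior over undiscounted creators with deterministic outcomes and unique best responses, with the following property. For every $T$ and every algorithm, even one that benches and offers personalized contracts, every Bayes--Nash equilibrium has prior-expected regret at least $T\sqrt{Sd}/16$. In particular, some fixed types and rational strategies have this regret. For $d=1$ and $S=K$, the family may be taken return-based.
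\end{theorem}

See Appendix~\ref{app:lower} for the proof. Taking $d=\lfloor\log_2N\rfloor$ matches the leading term of Theorem~\ref{thm:bench} up to an absolute constant. For return-based contracts and $S=K$, the long-run regret per round with benching is $\widetilde\Theta(\sqrt K)$.

\section{Contract Design without Benching}\label{sec:public}

Now let $S=K$ and keep every creator active, so that the contract is the platform's only instrument. This is the full-recommendation setting of \citet[Section~4]{creator}, with random content and forward-looking creators.

\begin{theorem}\label{thm:public}
Let $S=K\ge4$ and $T\ge K$. Suppose that outcomes are independent, creators are rational, and benching is not allowed.
\begin{enumerate}
\item For $3\le N\le K$, every family of $N$ contracts admits an algorithm with regret at most $CT\sqrt{KN}\log K$. For some such family, every algorithm has worst-case regret at least $T\sqrt{KN}/C$.
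\item For $d\ge1$, every family of intrinsic dimension at most $d$ admits an algorithm with regret at most $CTK^{1-1/(2d+2)}\log K$. For some such family, every algorithm has worst-case regret at least $TK^{1-1/(2d+2)}/C$.
\end{enumerate}
The lower bounds hold for all $T\ge1$, and the algorithm may post arbitrary contracts. The hard families depend on $K$. The hard instances have random content and use both myopic and undiscounted creators.
\end{theorem}

Appendix~\ref{app:public} contains the proof. We describe its two halves here.

\begin{remark}[Lower bound]
We hide a small cost reduction in one of about $N$ topics, in such a way that a contract can test only one topic at a time. Some topic is tested rarely, so concealing the reduction there is cheap for each creator. If all affected creators conceal it, the platform keeps paying a large rent. Concealment need not be rational, since the algorithm may be designed to break it. We therefore replace the concealing strategies by best responses, one creator at a time. These creators share the same rent, so each replacement lowers it by at most one creator's cost of concealment. At the end everyone is rational and most of the rent remains. Benching defeats this argument because the rent is then no longer shared.
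\end{remark}

For the upper bound, write $g^\eta(c,r)=(1-\eta)g(c,r)+\eta r$.

\begin{algo}[Private optimism with a return share]\label{alg:public}
The input is a list of distinct contracts $g_1,\dots,g_N$ with $N\le K$, and a share $\eta\in(0,1/2]$. Set
\[
b=\lceil T/K\rceil,\quad D=\lfloor\log_2K\rfloor+1,\quad \sigma=4DT/\eta,\quad \Gamma=8\sigma\log K+\sqrt{2KT\log K}.
\]
For each $i$ and each dyadic interval $J\subseteq[K]$, secretly draw an independent Laplace variable $\xi_{i,J}$ of scale $\sigma$. Run $H=\lfloor T/b\rfloor\le K$ blocks of $b$ rounds as follows, and post the zero contract in any rounds left over.
\begin{enumerate}
\item Let $Y_i(h)$ be the sum of all scores in the first $h$ blocks assigned to $i$. Let $\tilde Y_i(h)=Y_i(h)+\sum_J\xi_{i,J}$, where $J$ ranges over the partition of $[h]$ into at most $D$ dyadic intervals given by the binary expansion of $h$.
\item If $i$ has had $h_i$ blocks so far, its index is $(\tilde Y_i(h_i)+\Gamma)/h_i$, or $+\infty$ if $h_i=0$. Assign the next block to the first $i$ of largest index, and post $g_i^\eta$ throughout it.
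\item After each round, independently draw for each creator a \emph{score} $X_{k,t}\in\{-1,1\}$ with mean $r_{k,t}-g_i(c_{k,t},r_{k,t})$. Tell each creator her own score.
\end{enumerate}
\end{algo}

\begin{remark}[Upper bound]
An action affects the future only through one bit, whose mean is the platform's profit under $g_i$. All forward-looking motives therefore amount to a change in the creator's share of that profit. The noise limits this change to $\eta/2$, so the share stays positive.
\end{remark}

\section{Alternative Formulation with Equilibrium Play}\label{sec:eq}

Equilibrium is a stronger assumption than rationality, and it lets us relax the model in two ways. First, creators may watch one another. This could in principle sustain a strike, with deviators punished by the rest. Algorithm~\ref{alg:bench} leaves no credible punishment.

\begin{proposition}\label{prop}
In the setting of Theorem~\ref{thm:bench}, suppose that best responses are unique. Let the creators know all types and weights, and observe all past actions, shocks and platform decisions. Then every subgame-perfect equilibrium under Algorithm~\ref{alg:bench} is myopic, and the regret bound of Theorem~\ref{thm:bench} holds.
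\end{proposition}

Second, return to Procedure~\ref{proc}, and suppose that the creators are known to be undiscounted. The platform can then induce them to bench themselves.

\begin{algo}[Selection with a collective threat]\label{alg:threat}
Run Algorithm~\ref{alg:bench} with horizon $T-(2K+1)$, skipping it if this is not positive. Instead of benching a creator, privately ask her to produce only $\varnothing$. A \emph{violation} is a nonempty item from such a creator during exploitation and before any shutdown. After a round with $V$ violations, \emph{shut down} with probability $V/(2K)$, that is, announce that the zero contract will be posted until the end. If there is no shutdown, post the constant contract $1$ in the last $2K+1$ rounds.
\end{algo}

\begin{theorem}\label{thm:threat}
In the setting of Theorem~\ref{thm:bench}, suppose that $g(\varnothing,0)=0$ for all $g\in\G$. Let all creators be undiscounted, with types drawn from a finite common prior that the platform need not know. In every Bayes--Nash equilibrium under Algorithm~\ref{alg:threat}, and for every type profile in the support, the regret is at most the bound of Theorem~\ref{thm:bench} plus $CK^2$.
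\end{theorem}

Both results are proved in Appendix~\ref{app:eq}. When $\Delta=0$ and $N\le 2^S$, Theorem~\ref{thm:lower} shows that the leading term of Theorem~\ref{thm:threat} is optimal in the worst case. The threat is fragile, since one myopic creator who ignores her request can cause a shutdown. Benching attains the same rate with no knowledge of patience or beliefs.

\section{Discussions and Conclusion}

With patient creators, the size of the market limits what a platform can learn, however long it runs. Under rationality alone, the limit depends sharply on whether the platform can withhold access from a few creators. Several questions remain open.
\begin{itemize}
\item Assumption~\ref{asm} excludes return-based contracts with $S<K$, where creators compete for slots within a round. Users are not strategic in our model.
\item The lower bound in Theorem~\ref{thm:public} uses conjectures that need not be correct, while Theorem~\ref{thm:threat} uses both equilibrium and known patience. We do not know the rate without benching in equilibrium with unknown patience.
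\item We have not optimized the $T^{2/3}$ term, whose coefficient is exponential in $d$ in Corollary~\ref{cor}. Our rates are worst-case over families, and particular families may be easier.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Abernethy et~al.(2019)]{abernethy} J.~Abernethy, R.~Cummings, B.~Kumar, S.~Taggart, and J.~Morgenstern. Learning auctions with robust incentive guarantees. \emph{NeurIPS}, 2019.
\bibitem[Ai et~al.(2026)]{ai} R.~Ai, D.~Simchi-Levi, and H.~Zhong. Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353, 2026.
\bibitem[Amin et~al.(2013)]{amin} K.~Amin, A.~Rostamizadeh, and U.~Syed. Learning prices for repeated auctions with strategic buyers. \emph{NeurIPS}, 2013.
\bibitem[Balcan et~al.(2008)]{balcan} M.-F.~Balcan, A.~Blum, J.~Hartline, and Y.~Mansour. Reducing mechanism design to algorithm design via machine learning. \emph{Journal of Computer and System Sciences}, 2008.
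\bibitem[Baron and Besanko(1984)]{baron} D.~Baron and D.~Besanko. Regulation and information in a continuing relationship. \emph{Information Economics and Policy}, 1984.
\bibitem[Chan et~al.(2011)]{chan} T.-H.~H.~Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM Transactions on Information and System Security}, 2011.
\bibitem[Collina et~al.(2024)]{collina} N.~Collina, V.~Gupta, and A.~Roth. Repeated contracting with multiple non-myopic agents: Policy regret and limited liability. arXiv:2402.17108, 2024.
\bibitem[D\"utting et~al.(2021)]{dutting} P.~D\"utting, T.~Roughgarden, and I.~Talgam-Cohen. The complexity of contracts. \emph{SIAM Journal on Computing}, 2021.
\bibitem[Dwork et~al.(2010)]{dwork} C.~Dwork, M.~Naor, T.~Pitassi, and G.~Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.
\bibitem[Fotakis et~al.(2015)]{fotakis} D.~Fotakis, C.~Tzamos, and E.~Zampetakis. Who to trust for truthfully maximizing welfare? arXiv:1507.02301, 2015.
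\bibitem[Goldberg and Hartline(2003)]{consensus} A.~Goldberg and J.~Hartline. Competitiveness via consensus. \emph{SODA}, 2003.
\bibitem[Goldberg et~al.(2006)]{goldberg} A.~Goldberg, J.~Hartline, A.~Karlin, M.~Saks, and A.~Wright. Competitive auctions. \emph{Games and Economic Behavior}, 2006.
\bibitem[Ha and Hartline(2013)]{ha} B.~Ha and J.~Hartline. Mechanism design via consensus estimates, cross checking, and profit extraction. \emph{ACM Transactions on Economics and Computation}, 2013.
\bibitem[Haghtalab et~al.(2022)]{haghtalab} N.~Haghtalab, T.~Lykouris, S.~Nietert, and A.~Wei. Learning in Stackelberg games with non-myopic agents. \emph{EC}, 2022.
\bibitem[Ho et~al.(2016)]{ho} C.-J.~Ho, A.~Slivkins, and J.~W.~Vaughan. Adaptive contract design for crowdsourcing markets: Bandit algorithms for repeated principal-agent problems. \emph{Journal of Artificial Intelligence Research}, 2016.
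\bibitem[Huang et~al.(2018)]{huang} Z.~Huang, J.~Liu, and X.~Wang. Learning optimal reserve price against non-myopic bidders. arXiv:1804.11060, 2018.
\bibitem[Huh and Kandasamy(2024)]{huh} J.~S.~Huh and K.~Kandasamy. Nash incentive-compatible online mechanism learning via weakly differentially private online learning. arXiv:2407.04898, 2024.
\bibitem[McSherry and Talwar(2007)]{mcsherry} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem[Mishra and Thakurta(2015)]{mishra} N.~Mishra and A.~Thakurta. (Nearly) optimal differentially private stochastic multi-arm bandits. \emph{UAI}, 2015.
\bibitem[Nissim et~al.(2012)]{nissim} K.~Nissim, R.~Smorodinsky, and M.~Tennenholtz. Approximately optimal mechanism design via differential privacy. \emph{ITCS}, 2012.
\bibitem[Pai et~al.(2016)]{pai} M.~Pai, A.~Roth, and J.~Ullman. An antifolk theorem for large repeated games. \emph{ACM Transactions on Economics and Computation}, 2016.
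\bibitem[Weitzman(1980)]{weitzman} M.~Weitzman. The ``ratchet principle'' and performance incentives. \emph{Bell Journal of Economics}, 1980.
\bibitem[Zhu et~al.(2023a)]{creator} B.~Zhu, S.~P.~Karimireddy, J.~Jiao, and M.~I.~Jordan. Online learning in a creator economy. arXiv:2305.11381, 2023.
\bibitem[Zhu et~al.(2023b)]{sample} B.~Zhu, S.~Bates, Z.~Yang, Y.~Wang, J.~Jiao, and M.~I.~Jordan. The sample complexity of online contract design. \emph{EC}, 2023.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:bench}}\label{app:bench}

Since $|\hat u_k(i,\pi)|\le1$, we have $|\hat U(i)-\hat U_{-k}(i)|\le1$ for all data. Hence $p_{-k}(i)/p(i)\in[e^{-2\beta},e^{2\beta}]$, and the probability in Step~3 lies in $[e^{-5\beta},e^{-\beta}]\subset(0,1)$. Given the data, $I$ and $\hat\pi$, each creator is benched with probability at most $5\beta$.

\paragraph{Incentives.}
Fix a creator $k$, her weights and her conjecture. Let $T_0=\min\{T,NLn\}$. Exploration follows a fixed schedule, so nothing that the others observe during it depends on her strategy. Thus the law of their data, and hence of $p_{-k}$, does not depend on her strategy. If $T_0<T$, then for every strategy of hers,
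\begin{equation}\label{eq:neutral}
\mathbb P(I=i,\ k\text{ active})=\E\Big[p(i)\cdot e^{-3\beta}\frac{p_{-k}(i)}{p(i)}\Big]=e^{-3\beta}\,\E[p_{-k}(i)].
\end{equation}
Her conditional expected payoff in a round is at most $\phi_k(f_t)$ if she is active, and at most zero if she is benched. Her total expected payoff is therefore at most
\begin{equation}\label{eq:value}
\sum_{t\le T_0}w_t\,\phi_k(f_t)+\sum_{t>T_0}w_t\sum_{i=1}^N e^{-3\beta}\,\E[p_{-k}(i)]\,\phi_k(g_i).
\end{equation}
This number does not depend on her strategy. A strategy attains it if and only if it is myopic almost surely under the conjecture.

Whatever the data, every value of $I$, of $\hat\pi$ and of the benched set has positive probability. So, for a fixed strategy of hers, the set of her private histories with positive probability is the same under the conjecture as in actual play. A rational strategy is thus myopic almost surely in actual play.

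\paragraph{Regret.}
Assume $T_0<T$, since otherwise only the exploration cost below arises. Subtract from each of $\hat R_{ijk}$ and $\hat g_{ik}$ the average of its $n$ conditional means given the actions played, and call the results $\zeta_{ijk}$ and $\zeta_{ik}$. Each is an average of $n$ martingale differences of range one, and so is sub-Gaussian with variance proxy $1/(4n)$. The variable
\[
Z=\sum_k\Big(\frac1M\sum_j\max_i|\zeta_{ijk}|+\max_i|\zeta_{ik}|\Big)
\]
therefore satisfies $\E Z\le K\sqrt{2\log(2N)/n}$. All exploration actions are best responses, so by Assumption~\ref{asm},
\begin{equation}\label{eq:sandwich}
\underline u(g_i,\pi)-Z\le\sum_k\hat u_k(i,\pi)\le\overline u(g_i,\pi)+Z\qquad\text{for all }i,\pi.
\end{equation}
The entropy of $p$ is at most $\log N$. Together with the left side of \eqref{eq:sandwich}, this gives
\[
\sum_ip(i)\hat U(i)\ge\max_i\hat U(i)-\frac{\log N}{\beta}\ge\OPT-\Delta-Z-\frac{\log N}{\beta}.
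\]
The event that $\hat\pi$ is drawn uniformly is independent of the data and of $I$, and adds at most $2K$ to the total regret. Outside it, the right side of \eqref{eq:sandwich} gives $\underline u(g_I,\hat\pi)\ge\hat U(I)-Z-\Delta$.

During exploitation an active creator yields at least $\underline u_k(g_I,\hat\pi)$ in expectation. This term is at most $\frac1M\sum_j\hat\pi(j,k)$, and these nonnegative upper bounds sum to $S$. Dropping the terms of benched creators thus costs at most $5\beta S$ in expectation. Each exploration round costs at most $2K$, so
\[
\Reg(T)\le 2KNLn+2K+T\Big(5\beta S+\frac{\log N}{\beta}+2\Delta+2K\sqrt{\frac{2\log(2N)}{n}}\Big).
\]
If $NL\le T$, substituting $\beta$, $n$ and $L\le2K/S$ proves the theorem. If $NL>T$, the trivial bound $2KT\le2K(NL)^{1/3}T^{2/3}$ suffices. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:general}

For $S=K$ and $\lambda\in[0,1]$, the definition of $g^\lambda$ gives
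\begin{equation}\label{eq:mix}
v_k(g^\lambda,a)=v_k(g,a)+\lambda u_k(g,a),\qquad u_k(g^\lambda,a)=(1-\lambda)u_k(g,a).
\end{equation}

\begin{lemma}\label{lem:share}
Let $S=K$ and $\lambda\in(0,1]$, and let $a$ be a best response of creator $k$ to $g^\lambda$.
\begin{enumerate}
\item If $\lambda'>\lambda$ and $a'$ is a best response to $g^{\lambda'}$, then $u_k(g,a')\ge u_k(g,a)$.
\item If $\|g-g_*\|_\infty\le\delta$ and $a_*$ is a best response to $g_*$, then $u_k(g,a)\ge u_k(g_*,a_*)-\delta-2\delta/\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Adding the optimality inequalities for $a$ and $a'$ gives $(\lambda'-\lambda)(u_k(g,a')-u_k(g,a))\ge0$. For the second part,
\[
\lambda\big(u_k(g,a_*)-u_k(g,a)\big)\le v_k(g,a)-v_k(g,a_*)\le v_k(g_*,a)-v_k(g_*,a_*)+2\delta\le2\delta,
\]
and $u_k(g,a_*)\ge u_k(g_*,a_*)-\delta$.
\end{proof}

For a finite family, let $g_1,\dots,g_N$ list it and put $\delta=0$. For the second bound, let $g_1,\dots,g_N$ be a $\delta$-cover with $\delta=1/(11K)$ and $2\le N\le(11K)^d$. Draw $\eta$ uniformly from $KN$ distinct points of $[\frac12K^{-1/2},K^{-1/2}]$, announce it, and run Algorithm~\ref{alg:bench} on $g_1^\eta,\dots,g_N^\eta$. A rational strategy remains rational conditional on $\eta$, so Theorem~\ref{thm:bench} applies for each value of $\eta$.

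By \eqref{eq:mix} and part 2 of the lemma, the benchmark of the new family is at least
\[
\OPT-K(\eta+\delta+2\delta/\eta)\ge\OPT-C\sqrt K.
\]
Fix $i$ and $k$. For each $\eta$, take the smallest interval containing $u_k(g_i,a)$ for all best responses $a$ to $g_i^\eta$. By part 1, these subintervals of $[-1,1]$ have disjoint interiors, so their expected length is at most $2/(KN)$. Summing over $i$ and $k$ shows that the new family has $\E\Delta\le2$. Both bounds follow. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Form $d$ groups of $n=\lfloor S/d\rfloor\ge S/(2d)$ creators, and give all other creators only the action $\bot$. A member of group $i$ has one further action, which produces content $i$ with reward one for every user. Its cost is $0$ or $1/2$, independently and with equal probability.

Let $\zeta=1/(16\sqrt S)$. The family consists of the contracts that pay zero for $\varnothing$ and either $\zeta$ or $1/2+\zeta$ for each content $i$. Best responses are unique, and the intrinsic dimension is at most $d$ because $2^d\le10^d$. For $d=1$ and $S=K$, the two contracts agree with return-based contracts on all possible outcomes.

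Let $B_i$ be the number of zero-cost creators in group $i$. All $dn\le S$ items can be recommended, so $\OPT\ge\sum_i\max\{B_i,n/2\}-\zeta S$. Khintchine's inequality states that a sum of $n$ independent uniform signs has expected absolute value at least $\sqrt{n/2}$. Hence $\E(B_i-n/2)_+\ge\frac14\sqrt{n/2}$, and
\[
\E\,\OPT\ge\frac{dn}2+\frac{\sqrt{Sd}}8-\frac{\sqrt S}{16}\ge\frac{dn}2+\frac{\sqrt{Sd}}{16}.
\]

Fix a Bayes--Nash equilibrium, which exists because the game is finite, and a creator in one of the groups. Let $P_0$ and $P_1$ be her expected total payments when her cost is $0$ and $1/2$. Let $x$ be her expected number of nonempty items when it is $1/2$. She can always play $\bot$, so $P_1\ge x/2$. The zero-cost type can copy the other type's strategy, and types are independent, so $P_0\ge P_1$. The platform's expected profit from her is at most
\[
\tfrac12(T-P_0)+\tfrac12(x-P_1)\le T/2.
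\]
The remaining creators yield no positive profit. Total expected profit is thus at most $Tdn/2$, which proves the bound. Each type's equilibrium strategy is rational, and some type profile has at least the average regret. \qed

\section{Proof of Theorem~\ref{thm:public}}\label{app:public}

\subsection*{Lower bound}

Fix an integer $2\le m\le K$. We construct $m+1$ contracts for which every algorithm has worst-case regret at least $T\sqrt{Km}/64000$. Put
\[
n=\lfloor K/4\rfloor,\quad \epsilon=\frac1{800}\sqrt{\frac mK},\quad q=\epsilon n,\quad \gamma=\frac12+\frac\epsilon8,\quad \Lambda=2n-q.
\]
Then $4n(1-\gamma)=\Lambda+q/2$ and $q\ge\sqrt{Km}/6400$.

\paragraph{The instances.}
Nonempty content is a vector $c\in\{-1,1\}^m$ and has reward one for every user. A \emph{style} is a vector $s$ with $\|s\|_1\le1$. It defines the distribution $Q_s(c)=2^{-m}(1+\langle s,c\rangle)$. Besides $\bot$, the creators in instance $\mathcal I_0$ have the following actions, with independent outcomes.
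\begin{itemize}
\item Group $\mathsf A$ has $n$ creators. Each can draw content from any $Q_{\pm e_i}$ at no cost.
\item Group $\mathsf B$ has $n$ creators. Each chooses a style and a level of care. The styles $0$ and $(e_i+e_j)/2$ with $i\ne j$ are free, and each style $e_i$ costs $\epsilon^2$. Careful work costs a further $\epsilon^2$ and draws from $Q_s$. Careless work has no further cost, yields $\varnothing$ with probability $\epsilon$, and otherwise draws from $Q_s$.
\item Group $\mathsf C$ has $2n$ creators. Each can draw from $Q_0$ at cost $\gamma$.
\end{itemize}
Any remaining creators have only $\bot$. For $i\in[m]$, instance $\mathcal I_i$ lowers the total cost of careful work in style $e_i$ from $2\epsilon^2$ to $\epsilon^2$. In $\mathcal I_0$ everyone is myopic. In $\mathcal I_i$ group $\mathsf B$ is undiscounted and the rest are myopic. Myopic creators break ties by a fixed rule that ranks $\bot$ last.

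The family consists of $g_0(c)=\gamma$ and $g_i(c)=2\epsilon^2(1+c_i)$ for $i\in[m]$, all paying zero for $\varnothing$. Under $g_0$ in $\mathcal I_0$, all $4n$ creators deliver content surely, because $\epsilon\gamma>\epsilon^2$. Under $g_i$ in $\mathcal I_i$, careful work in style $e_i$ gives a member of $\mathsf B$ payoff $3\epsilon^2$, and no action gives more. Groups $\mathsf A$ and $\mathsf B$ then deliver surely at expected pay $4\epsilon^2$. Therefore
\begin{equation}\label{eq:opts}
\OPT(\mathcal I_0)\ge\Lambda+q/2,\qquad \OPT(\mathcal I_i)\ge2n(1-4\epsilon^2)\ge\Lambda+0.99q.
\end{equation}

\paragraph{One round under an arbitrary contract.}
For a contract $f$, put
\[
z=f(\varnothing,0),\quad x=\E_{Q_0}f(c,1)-z,\quad \theta_j=\E_{Q_0}[c_jf(c,1)],\quad P=x+\|\theta\|_\infty.
\]
Every creator receives $z$. A delivered item of style $s$ earns, in expectation, the additional price $p_s=x+\langle\theta,s\rangle$. Since $f$ takes values in $[0,1]$,
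\[
\max\{-z,\,2x-P\}\le p_s\le P\le1-z.
\]
The expected profit is $-Kz$ plus the sum, over producing creators, of the delivery probability times $1-p_s$. Group $\mathsf A$ produces, at price $P$, exactly when $P\ge0$. Group $\mathsf C$ produces exactly when $x\ge\gamma$, in which case we call $f$ \emph{generous}. This gives three bounds.
\begin{enumerate}
\item[(a)] If $f$ is generous, then whatever $\mathsf B$ does, the profit is at most
\[
n(1-P)+n(1-2x+P)+2n(1-x)=4n(1-x)\le\Lambda+q/2.
\]
\item[(b)] If $f$ is not generous, then whatever $\mathsf B$ does, the profit is at most
\[
n(1-P_+)+n(1+z)-Kz\le\Lambda+q-q(z+P_+).
\]
\item[(c)] If $f$ is not generous, the profit in $\mathcal I_0$ is at most $\Lambda$. Indeed, a myopic member of $\mathsf B$ works carelessly only if $p_s\ge0$, and carefully only if $\epsilon p_s\ge\epsilon^2$. In both cases she contributes at most $1-\epsilon$. Group $\mathsf A$ contributes at most $n$.
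\end{enumerate}

Let $\psi_i(f)$ be the best one-round payoff of a member of $\mathsf B$ in $\mathcal I_i$. Then
\[
0\le\psi_0(f)\le\psi_i(f)\le\psi_0(f)+\epsilon^2,\qquad \psi_i(f)\le z+P_+\le1.
\]
If $f$ is generous, careful work in style $0$ shows that $\psi_i(f)\ge\gamma-\epsilon^2\ge1/2$. By \eqref{eq:opts}, (a) and (b), whatever $\mathsf B$ does in $\mathcal I_i$,
\begin{equation}\label{eq:rent}
\text{the expected regret of a round with contract $f$ is at least }q\big(\psi_i(f)/2-0.01\big).
\end{equation}

Let $E_i=\{f:\psi_i(f)>\psi_0(f)\}$. If $f\in E_i$, then in $\mathcal I_i$ careful work in style $e_i$ is strictly better than careful work in style $(e_i+e_j)/2$, for every $j\ne i$. These actions have the same cost there, so $\theta_i>\theta_j$. Hence $E_1,\dots,E_m$ are disjoint.

\paragraph{Concealment.}
Fix an algorithm and run it on $\mathcal I_0$. By \eqref{eq:opts}, (a) and (c), generous rounds have nonnegative expected regret, and other rounds have expected regret at least $q/2$. If the expected number of generous rounds is at most $3T/4$, the regret is at least $qT/8$ and we are done. Assume it is larger.

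By disjointness, there is an $i$ for which the expected number of rounds with $f_t\in E_i$ is at most $T/m$. By Markov's inequality, this number exceeds $4T/m$ with probability at most $1/4$.

Now consider $\mathcal I_i$, and define a strategy $\tau$ for members of $\mathsf B$. It plays the myopic action of $\mathcal I_0$ as long as the number of rounds with $f_t\in E_i$, including the current round, is at most $4T/m$. After that it plays the myopic action of $\mathcal I_i$. For a strategy profile $\boldsymbol\sigma$ of $\mathsf B$, let $U_k(\boldsymbol\sigma)$ be member $k$'s expected total payoff, and put
\[
\Psi(\boldsymbol\sigma)=\E_{\boldsymbol\sigma}\sum_{t=1}^T\psi_i(f_t).
\]
The strategy $\tau$ falls short of $\psi_i(f_t)$ only when $f_t\in E_i$, in at most $4T/m$ rounds, and by at most $\epsilon^2$ each time. So for every profile,
\begin{equation}\label{eq:hybrid}
U_k(\boldsymbol\sigma)\le\Psi(\boldsymbol\sigma),\qquad\text{and}\qquad U_k(\boldsymbol\sigma)\ge\Psi(\boldsymbol\sigma)-4\epsilon^2T/m\quad\text{if $k$ uses $\tau$.}
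\end{equation}
Let $\boldsymbol\sigma^0$ be the profile in which all of $\mathsf B$ uses $\tau$. Its run can be coupled with the run on $\mathcal I_0$ so that they agree unless the count exceeds $4T/m$. The expected number of generous rounds under $\boldsymbol\sigma^0$ is therefore at least $T/2$, and $\Psi(\boldsymbol\sigma^0)\ge T/4$.

\paragraph{Passing to rational strategies.}
Number the members of $\mathsf B$ from $1$ to $n$. Obtain $\boldsymbol\sigma^k$ from $\boldsymbol\sigma^{k-1}$ by replacing member $k$'s strategy with one that maximizes $U_k$ against the other strategies in $\boldsymbol\sigma^{k-1}$. Every strategy in $\boldsymbol\sigma^n$ is rational, since member $k$ is optimal under the conjecture that the others follow $\boldsymbol\sigma^{k-1}$. She uses $\tau$ in $\boldsymbol\sigma^{k-1}$, so \eqref{eq:hybrid} gives
\[
\Psi(\boldsymbol\sigma^k)\ge U_k(\boldsymbol\sigma^k)\ge U_k(\boldsymbol\sigma^{k-1})\ge\Psi(\boldsymbol\sigma^{k-1})-4\epsilon^2T/m.
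\]
Thus $\Psi(\boldsymbol\sigma^n)\ge T/4-K\epsilon^2T/m\ge0.24T$. By \eqref{eq:rent}, the regret under $\boldsymbol\sigma^n$ is at least $0.11qT\ge T\sqrt{Km}/64000$.

\paragraph{Choice of $m$.}
For part 1 take $m=N-1$. For part 2 take $m=\lceil K^{d/(d+1)}\rceil\in[2,K]$, so that $\sqrt{Km}\ge K^{1-1/(2d+2)}$. It remains to check the dimension. If $4\epsilon^2\le\delta<0.1$, then $\{g_0,g_1\}$ is a $\delta$-cover of size $2\le\delta^{-d}$. If $\delta<4\epsilon^2$, then
\[
\delta^{-d}\ge(160000K/m)^d\ge\big(80000K^{1/(d+1)}\big)^d\ge m+1.
\]
So the intrinsic dimension is at most $d$.

\subsection*{Upper bound}

Run Algorithm~\ref{alg:public} on a $\delta$-cover $g_1,\dots,g_N$ of $\G$, with $N\le K$.

\begin{lemma}\label{lem:effective}
Almost surely, in every round of a block assigned to $i$, a rational creator plays a best response to $g_i^\lambda$ for some $\lambda\in[\eta/2,3\eta/2]$, which may depend on her history.
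\end{lemma}
\begin{proof}
For a myopic creator take $\lambda=\eta$. Otherwise fix creator $k$, her weights and her conjecture.

For a sequence $\mathbf i$ of block assignments and an array $X$ of all scores, let $F(\mathbf i\mid X)$ be the probability over the noise that the rule outputs $\mathbf i$ when fed $X$. Flip one score, lying in the $h$-th block that $\mathbf i$ assigns to some $i$. Shift the at most $D$ variables $\xi_{i,J}$ with $h\in J$ by $2$ in the opposite direction. This leaves every $\tilde Y$ computed along $\mathbf i$ unchanged. By the form of the Laplace density, the flip changes $F(\mathbf i\mid X)$ by a factor in $[e^{-\kappa},e^{\kappa}]$, where $\kappa=2D/\sigma=\eta/(2T)$. In particular, the set of possible sequences $\mathbf i$ does not depend on $X$.

Outcomes are independent, and each creator sees only the contracts and her own data. Given the types and strategies, the probability of a full play is therefore $F(\mathbf i\mid X)$ times one factor for each creator, which involves only $\mathbf i$ and that creator's data. Sum over the data of the others and average over the conjecture. What remains is creator $k$'s own factor times a function $F_k(\mathbf i\mid X_k)$ of her own scores. This function is a fixed nonnegative combination of values of $F$, so it obeys the same ratio bound. Moreover, her private histories with positive probability are the same under every conjecture, and hence in actual play.

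Fix such a history in round $t$, after the contract is posted. Its probability does not involve $X_{k,t}$. By the factorization, for any continuation strategy, the conditional law of her future depends on her current action and outcome only through $X_{k,t}$. The two laws for $X_{k,t}=\pm1$ have likelihood ratio in $[e^{-\kappa},e^\kappa]$, and thus total variation distance at most $\kappa$. Her future weighted payoff lies in $[-w_tT,w_tT]$. So her optimal continuation values $W(\pm1)$ satisfy
\[
|W(1)-W(-1)|\le2\kappa w_tT=\eta w_t.
\]
Under action $a$ the score has mean $u_k(g_i,a)$. An optimal strategy therefore plays only actions that maximize
\[
w_t\,v_k(g_i^\eta,a)+\tfrac12\big(W(1)-W(-1)\big)u_k(g_i,a).
\]
By \eqref{eq:mix}, these are the best responses to $g_i^\lambda$ with $\lambda=\eta+(W(1)-W(-1))/(2w_t)$.
\end{proof}

Fix $g_*\in\G$, choose $i_*$ with $\|g_{i_*}-g_*\|_\infty\le\delta$, and put $\mu=\overline u(g_*)-K(\delta+4\delta/\eta)\le K$. By Lemmas~\ref{lem:share} and~\ref{lem:effective}, in every round assigned to $i_*$ the conditional means of the $K$ scores, given the past and the actions, sum to at least $\mu$. The scores of a round are conditionally independent, and there are at most $KT$ scores in all. By the maximal Azuma--Hoeffding inequality, with probability at least $1-1/K$,
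\[
Y_{i_*}(h)\ge hb\mu-\sqrt{2KT\log K}\qquad\text{for every $h$ that is reached.}
\]
A Laplace variable of scale $\sigma$ has $\E e^{\xi/(2\sigma)}=4/3$. A sum of at most $D$ of them thus exceeds $8\sigma\log K$ in absolute value with probability at most $2(4/3)^DK^{-4}\le4K^{-3}$. There are at most $K^2$ pairs $(i,h)$, so with probability at least $1-4/K$ we have $|\tilde Y_i(h)-Y_i(h)|\le8\sigma\log K$ for all of them.

On both events, the index of $i_*$ is always at least $b\mu$, and so is the index of the chosen contract. Let $h_i$ be the final number of blocks assigned to $i$. If $h_i\ge2$, its last selection shows that $Y_i(h_i-1)\ge(h_i-1)b\mu-2\Gamma$. The same holds trivially if $h_i=1$. The last block has total score at least $-Kb\ge b\mu-2Kb$. Summing over $i$, the total score $Y$ satisfies
\[
Y\ge Hb\mu-2N(\Gamma+Kb).
\]
Outside the two events, which has probability at most $5/K$, we still have $Hb\mu-Y\le2KT$.

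The expected profit in the blocks is $(1-\eta)\E Y\ge\E Y-\eta KT$, and fewer than $b$ rounds are left over. Also $Kb\le T+K$ and $\sqrt{2KT\log K}\le T\log K+K$. Taking the supremum over $g_*$ gives
\[
\Reg(T)\le C\Big(KT\big(\eta+\delta/\eta\big)+\frac{NT\log^2K}{\eta}+NK\Big).
\]
For part 1 take $\delta=0$ and $\eta=\sqrt{N/K}\log K$. For part 2 take $\delta=K^{-1/(d+1)}$, a cover with $N\le\delta^{-d}=K\delta$, and $\eta=\sqrt\delta\log K$. If $\eta>1/2$ or $\delta\ge0.1$, the claim follows from the trivial bound $2KT$. Otherwise it follows from the display, where $NK$ is absorbed because $T\ge K$. \qed

\section{Proofs of Proposition~\ref{prop} and Theorem~\ref{thm:threat}}\label{app:eq}

\begin{proof}[Proof of Proposition~\ref{prop}]
We use backward induction. Suppose that play after round $t$ is myopic in every subgame. Fix a history before round $t$, a creator $k$, and the current actions of the others.

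If $t$ is an exploitation round, her action affects neither later contracts nor her status, so it does not affect her continuation payoff. If $t$ is an exploration round, the others play their unique best responses in the remaining exploration rounds. The conditional law of their data thus does not depend on her action. By the conditional form of \eqref{eq:neutral}, neither does her continuation payoff.

In both cases she must maximize her current payoff, which completes the induction. The regret analysis in Appendix~\ref{app:bench} used only that play is myopic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threat}]
Put $B=2K+1$, and assume $T>B$, since otherwise the regret is at most $CK^2$. Fix an equilibrium. Every value of $I$, of $\hat\pi$ and of the set of requests has positive probability for all data, and each round passes without a shutdown with probability at least $1/2$. Creators do not observe one another. For each type profile we therefore have the following property.
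\begin{itemize}
\item[$(*)$] If a joint history of the creators other than $k$, with no shutdown, has positive probability under some strategy of $k$, then it has positive probability under her equilibrium strategy.
\end{itemize}

We first show that violations have probability zero. Otherwise, let $t$ be the last round in which one has positive probability. Then some creator $k$ who has received a request, at a history of positive probability in round $t$, plays with positive probability an action whose chance of nonempty content is $\rho>0$. Let $\nu$ be the conditional expected number of violations by others in that round.

There are no violations after round $t$, and $g_I(\varnothing,0)=0$. Her continuation payoff from this action is thus at most
\[
\rho+B\Big(1-\frac{\rho+\nu}{2K}\Big).
\]
Suppose that she instead plays $\bot$ from round $t$ on. By $(*)$, the others still commit no violations after round $t$, so she obtains $B(1-\nu/(2K))$. This exceeds the previous bound by $\rho/(2K)>0$, contradicting equilibrium.

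By $(*)$ again, the others commit no violations after any deviation of creator $k$. Suppose that she receives a request. Her payoff from then on is at most $B$, by backward induction from the inequality $\rho+(1-\rho/(2K))B\le B$, and playing $\bot$ attains it. If she receives no request, she cannot cause a shutdown. Her best payoff is then $\phi_k(g_I)$ per exploitation round, plus $B$.

Identity \eqref{eq:neutral} holds with ``active'' read as ``receives no request.'' Her optimal total payoff is therefore \eqref{eq:value}, for horizon $T-B$ and unit weights, plus $B$. To attain it she must almost surely best respond during exploration, and during exploitation if she has no request.

In the first $T-B$ rounds, creators with a request thus produce nothing and are paid nothing, and all others are myopic. The regret analysis in Appendix~\ref{app:bench} applies to these rounds for each type profile in the support. The last $B$ rounds add at most $2KB\le CK^2$.
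\end{proof}

\end{document}
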